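# The $P_2'$-property implies the $P_2$-property up to a sharp logarithmic factor for generalized Stein transformations on Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the transformations $L_t(X)=X-t\sum_{l=1}^kA_lXA_l^*$ on the complex Hermitian matrices of order $n$, and suppose that $L_1$ has the $P_2'$-property. We prove that $L_t$ has the $P$-property for $0\le t\le 1/120$. We also prove that it has the $P_2$-property, with a single-valued Lipschitzian solution map, for $0\le t\le c/\log(1+\min\{k,n\})$, where $c>0$ is an absolute constant. The logarithm cannot be improved, even for real $A_l$. For $k=1$ the best dimension-free constant is exactly $1/2$: the Stein transformation $S_A$ is globally uniquely solvable whenever the numerical radius of $A$ is less than $1/\sqrt2$, and no larger number will do. For real data the conclusions also hold on real symmetric matrices, provided the hypothesis is imposed on Hermitian ones.

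*AMS classification:* 90C33, 15A60, 47A55

*Keywords:* Semidefinite linear complementarity problem; $P_2$-property; $P_2'$-property; Stein transformation; numerical radius

## 1. Introduction

Let $\mathcal H^n$ and $\mathcal S^n$ be the spaces of complex Hermitian and real symmetric matrices of order $n$. For a linear transformation $L$ on either space and a matrix $Q$ in it, the semidefinite linear complementarity problem $SDLCP(L,Q)$ asks for a matrix $X$ with
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$

In the standard linear complementarity problem, a strictly semimonotone $Z$-matrix is a $P$-matrix. Thus a test on nonnegative vectors guarantees a unique solution for all data. Chandrashekaran, Parthasarathy and Vetrivel [5] proposed the $P_2'$-property as the semidefinite form of this test. They compared it with the $P_2$-property of Gowda and Song [8], which implies global unique solvability. They proved that the two agree for Lyapunov and multiplicative transformations, and for the Stein transformation $S_A(X)=X-AXA^T$ with $A$ normal. They left the general Stein transformation open. They also conjectured that a $Z$-transformation with the $P_2'$-property has the $P_2$-property, or at least the $P$-property.

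The $P$-property of $S_A$ is equivalent to $\rho(A)<1$ by Gowda and Parthasarathy [7]. Gowda and Tao [10] proved that the $Q$- and $P$-properties agree for $Z$-transformations on the Lorentz cone. The standard sufficient condition for the $P_2$-property is strong monotonicity [17].

In this article we determine how far the conjecture is from being true for the *generalized Stein transformations*
$$L_t(X)=X-t\,\Phi(X),\qquad \Phi(X)=\sum_{l=1}^kA_lXA_l^*,\qquad A_l\in\mathbb C^{n\times n},\ t\ge0 .$$
These are $Z$-transformations, and $\Phi$ is an arbitrary completely positive map. Put $\kappa=\min\{k,n\}$. **Assume that $L_1$ has the $P_2'$-property on $\mathcal H^n$.** We prove the following.

(i) $L_t$ has the $P$-property for $t\le1/120$ (Corollary 2.1).

(ii) $L_t$ has the $P_2$-property and a Lipschitzian solution map for $t\le c/\log(1+\kappa)$, where $c>0$ is absolute (Theorem 3.3).

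(iii) For all $k,n\ge2$ there are real data satisfying the assumption for which uniqueness fails at some $t\le48/\log(1+\kappa)$ (Theorem 3.4).

(iv) For $k=1$, the $P_2$-property holds for $t\le1/2$, and $1/2$ is the best constant valid in all dimensions (Theorems 4.1 and 4.2).

The examples in (iii) and (iv) are real. They show that $P_2'$ does not imply $P_2$ on $\mathcal S^n$, even for Stein transformations. The positive statement (ii) shows that, in this class, the failure is only logarithmic. By comparison, monotonicity can already be lost at $t$ of order $k^{-1/2}$ (Example 3.1).

The main step is Theorem 2.4. The $P_2'$-property controls only the compressions of $\Phi$ to subspaces. We show that, up to an absolute constant, it also controls $\Phi$ composed with any rearrangement of eigenvalues and eigenvectors. The logarithm then comes from the projection onto the semidefinite cone.

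We borrow the ideas of subharmonicity and log-convexity of the spectral radius from Vesentini [18] and Kingman [14], and we use the Schatten norm estimate of [4,6]. The examples are built on the phenomenon, found by McIntosh [16] and Kato [13], that the matrix absolute value is not uniformly Lipschitz in the operator norm.

### 1.1. Preliminaries

We write $\langle X,Y\rangle=\operatorname{tr}XY$. The symbols $\|\cdot\|$ and $\|\cdot\|_p$ denote the operator and Schatten norms, $\rho$ the spectral radius, and $w(A)=\max_{\|u\|=1}|u^*Au|$ the numerical radius. The relation $B\preceq0$ includes the requirement that $B$ be Hermitian.

For a subspace $E$, let $P_E$ be the orthogonal projection onto $E$, and let $\mathcal H(E)$ be the space of Hermitian operators on $E$. The principal subtransformation $L_E$ on $\mathcal H(E)$ is defined by $L_E(X)=P_EL(X)P_E$.

**Definition 1.1.** A linear transformation $L$ has the

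(i) *GUS-property* if $SDLCP(L,Q)$ has exactly one solution for every $Q$;

(ii) *$P$-property* if $XL(X)=L(X)X\preceq0$ implies $X=0$;

(iii) *$P_2$-property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ imply $X=Y$;

(iv) *$P_2'$-property* if $X\succeq0$ and $XL(X)X\preceq0$ imply $X=0$.

A nonnegative matrix is *doubly substochastic* if all its row and column sums are at most one. For nonnegative vectors, $x\prec_wy$ means that, for each $a$, the sum of the $a$ largest entries of $x$ is at most the corresponding sum for $y$. We use the following standard facts [1,2,15].

(a) If $\Psi$ preserves the semidefinite cone, then $\rho(\Psi)$ is an eigenvalue with a semidefinite eigenvector, and $\rho(\Psi)=\lim(\operatorname{tr}\Psi^m(I))^{1/m}$. If $\Psi(X)\succeq\lambda X$ with $0\ne X\succeq0$, then $\rho(\Psi)\ge\lambda$. The statements about eigenvectors and lower bounds also hold for nonnegative matrices.

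(b) A nonnegative matrix $N$ of order $r$ satisfies $\operatorname{tr}N^m\le r\rho(N)^m$ and $\rho(N)=\limsup(\operatorname{tr}N^m)^{1/m}$.

(c) We have $x\prec_wy$ if and only if $x=Ty$ with $T$ doubly substochastic. The diagonal of a semidefinite matrix is majorized by its eigenvalues. Also $\langle W,X\rangle\le\sum_j\lambda_j(W)\lambda_j(X)$, where eigenvalues are listed in decreasing order.

**Theorem 1.1** [5, Theorem 2.2]. *If $L$ has the $P_2'$-property, then $SDLCP(L,Q)$ is solvable for every $Q$.*

This follows from Karamardian's theorem [12], and the proof is the same on $\mathcal H^n$ and $\mathcal S^n$. The next lemma is essentially contained in [8,9]. We prove it so as to cover both spaces.

**Lemma 1.2.** *If $L$ has the $P_2$-property, then $SDLCP(L,Q)$ has at most one solution. Conversely, if $SDLCP(L_E,Q)$ has at most one solution for all $E$ and $Q$, then $L$ has the $P_2$-property.*

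**Proof.** For two solutions $X_1,X_2$ with $Y_j=L(X_j)+Q$, we have
$$(X_1-X_2)L(X_1-X_2)(X_1+X_2)=-X_1Y_2X_1-X_2Y_1X_2\preceq0 .$$
This gives the first assertion.

For the converse, let $X,Y$ satisfy the hypothesis in Definition 1.1(iii), and work on the range $E$ of $X+Y$. Put $G=(X+Y)^{1/2}$, $D=G^{-1}(X-Y)G^{-1}$ and $B=GL_E(X-Y)G$. Then $DB\preceq0$. Hence $D$ and $B$ commute, and their positive and negative parts satisfy $D_+B_+=D_-B_-=0$. The two pairs $(GD_\pm G,\ G^{-1}B_\pm G^{-1})$ are complementary, and they solve the same problem for $L_E$. So $D_+=D_-$, that is, $X=Y$. $\square$

#### 1.1.1. The projection onto the cone

Let $\Pi(Z)=Z_+$. A matrix $X$ solves $SDLCP(L_t,Q)$ exactly when $X=\Pi(t\Phi(X)-Q)$. In particular, suppose that
$$t\,\Phi\big(\Pi(Z_1)-\Pi(Z_2)\big)=Z_1-Z_2\ne0.\tag{1}$$
Then $\Pi(Z_1)$ and $\Pi(Z_2)$ are distinct solutions for $Q=t\Phi(\Pi(Z_1))-Z_1$.

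**Theorem 1.3** [4]. *There is an absolute constant $C$ such that, for $1<p<\infty$ and all Hermitian $Z_1,Z_2$,*
$$\|\Pi(Z_1)-\Pi(Z_2)\|_p\le C\frac{p^2}{p-1}\|Z_1-Z_2\|_p .$$

The result of [4] covers all Lipschitz functions. For the absolute value it goes back to Davies [6].

For the examples, let $\Lambda=\operatorname{diag}(2,4,\dots,2^m)$, $Z_0=\Lambda\oplus(-\Lambda)$ and $\Omega_{ab}=2^a/(2^a+2^b)$. By homogeneity and the divided difference formula for the derivative of a matrix function [2], every $H\in\mathcal H^{2m}$ satisfies
$$J(H):=\lim_{s\to\infty}\big[\Pi(sZ_0+H)-\Pi(sZ_0)\big]=\begin{pmatrix}H_{11}&\Omega\circ H_{12}\\(\Omega\circ H_{12})^*&0\end{pmatrix}.\tag{2}$$
Here $\circ$ is the entrywise product. The map $J$ is self-adjoint.

## 2. The $P_2'$-property

Define
$$\omega=\omega(\Phi)=\max_{0\ne E\subseteq\mathbb C^n}\rho(\Phi_E).$$
The maximum exists by compactness.

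**Lemma 2.1.** *$L_t$ has the $P_2'$-property on $\mathcal H^n$ if and only if $t\omega<1$. Moreover, for all unit vectors $e,f$,*
$$f^*\Phi(ee^*)f\le4\omega.\tag{3}$$

**Proof.** If $X\succeq0$ has range $E$, then $XL_t(X)X\preceq0$ is equivalent to $X\preceq t\Phi_E(X)$. So the first assertion follows from (a).

Put $\alpha(u)=(u^*A_lu)_{l}\in\mathbb C^k$. One-dimensional subspaces give $\|\alpha(u)\|\le\sqrt\omega\,\|u\|^2$. By polarization,
$$(f^*A_le)_l=\tfrac14\sum_{j=0}^3\mathrm i^j\alpha(e+\mathrm i^jf).$$
This vector has norm at most $2\sqrt\omega$, which is (3). $\square$

We first treat the passage from one subspace to an orthogonal one.

**Lemma 2.2.** *Let $E\perp F$, and let $U:F\to E$ be unitary. Then the map $X\mapsto UP_F\Phi(X)P_FU^*$ on $\mathcal H(E)$ has spectral radius at most $4\omega$.*

**Proof.** Let $\mathsf F$ be a matrix whose columns form an orthonormal basis of $F$, and put $\mathsf E=U\mathsf F$. For $z\in\mathbb C$ define
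$$B_l(z)=\tfrac12(\mathsf F^*+z\mathsf E^*)A_l(\mathsf E+z\mathsf F),\qquad \Psi_z(X)=\sum_lB_l(z)XB_l(z)^* .$$
The map in the statement is similar to $4\Psi_0$.

If $|z|=1$, then $V=(\mathsf E+z\mathsf F)/\sqrt2$ is an isometry and $B_l(z)=zV^*A_lV$. Hence $\rho(\Psi_z)\le\omega$. Fix $\omega'>\omega$. The resolvents of these maps $\Psi_z$ are uniformly bounded on the circle of radius $\omega'$. Therefore $\operatorname{tr}\Psi_z^m(I)\le C'\omega'^m$ for all $m$ and all $|z|=1$.

The function
$$\operatorname{tr}\Psi_z^m(I)=\sum_{l_1,\dots,l_m}\|B_{l_1}(z)\cdots B_{l_m}(z)\|_2^2$$
is subharmonic in $z$. So the same bound holds at $z=0$, and $\rho(\Psi_0)\le\omega'$. $\square$

The next lemma replaces an averaging of eigenvalues by a single unitary map, without any loss.

**Lemma 2.3.** *Let $e_1,\dots,e_r$ and $f_1,\dots,f_r$ be orthonormal bases of $E$ and $F$. Let the linear map $\Psi:\mathcal H(E)\to\mathcal H(F)$ preserve semidefiniteness, and put $M_{ab}=f_a^*\Psi(e_be_b^*)f_a$. For every doubly substochastic $T$ there is a unitary $U:F\to E$ such that $X\mapsto U\Psi(X)U^*$ has spectral radius at least $\rho(TM)$.*

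**Proof.** We may add $\varepsilon(\operatorname{tr}X)I$ to $\Psi(X)$ and afterwards let $\varepsilon\to0$, since the unitary maps form a compact set. So assume that $\Psi$ and its adjoint $\Psi^*$ send nonzero semidefinite matrices to definite ones.

Let $TMx=\lambda x$, where $\lambda=\rho(TM)$ and $0\ne x\ge0$. Put $X=\sum x_be_be_b^*$ and $Y=\Psi(X)$. Write $Y=\sum y_jg_jg_j^*$ with $y_1\ge\dots\ge y_r>0$ and the $g_j$ orthonormal. The diagonal of $Y$ in the basis $(f_a)$ is $Mx$, so $\lambda x\prec_wy$.

For $V\succeq0$ on $F$ with trace one, define
$$R(V)=\sum_j\lambda_j(\Psi^*(V))\,g_jg_j^* .$$
This is a continuous function of $V$. By (c),
$$\langle Y,R(V)\rangle=\sum_jy_j\lambda_j(\Psi^*(V))\ge\lambda\langle X,\Psi^*(V)\rangle=\lambda\langle Y,V\rangle .$$
Brouwer's theorem, applied to $V\mapsto R(V)/\operatorname{tr}R(V)$, gives a $V$ with $R(V)=\mu V$. Since $\langle Y,V\rangle>0$, we have $\mu\ge\lambda$.

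The operators $R(V)$ and $\Psi^*(V)$ have the same eigenvalues. Hence $\Psi^*(V)=\mu UVU^*$ for some unitary $U:F\to E$. Then $UVU^*$ is an eigenvector, with eigenvalue $\mu$, of the adjoint of $X\mapsto U\Psi(X)U^*$. $\square$

Now we remove the orthogonality assumption of Lemma 2.2.

**Theorem 2.4.** *Let $(e_a)$ and $(f_a)$ be any two orthonormal bases of $\mathbb C^n$, and put $M_{ab}=f_a^*\Phi(e_be_b^*)f_a$. Then*
$$\rho(TM)\le120\,\omega(\Phi)$$
*for every doubly substochastic matrix $T$.*

**Proof.** Put $\lambda=\rho(TM)$. We may assume that $n\ge2$ and $\lambda>36\omega>0$; note that $\omega=0$ forces $\Phi=0$ by (3).

As in Lemma 2.3, there is a nonzero $X\succeq0$ whose eigenvalues $x_1\ge\dots\ge x_n$ satisfy $\lambda x\prec_wy$, where $y_1\ge\dots\ge y_n$ are the eigenvalues of $Y=\Phi(X)$.

*Step 1: a common flag.* Let $r=\lfloor n/2\rfloor$. Fix orthonormal eigenbases of $X$ and $Y$, in the above order. Choose subspaces $G_1\subset\dots\subset G_r=\mathbb C^n$, with $\dim G_a=2a$ for $a<r$, such that $G_a$ contains the first $a$ eigenvectors of both $X$ and $Y$.

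Let $R_a$ be the projection onto $G_a\ominus G_{a-1}$, where $G_0=0$. Its rank is $2$ or $3$. Writing $X$ as a nonnegative combination of the projections onto its leading eigenvectors, we see that $X\preceq\sum_{a\le r}x_aR_a$.

Put $N_{ab}=\langle R_a,\Phi(R_b)\rangle$ and $\bar x=(x_1,\dots,x_r)$. For $j\le r$,
$$\sum_{a\le j}(N\bar x)_a\ge\langle P_{G_j},Y\rangle\ge\sum_{a\le j}y_a\ge\lambda\sum_{a\le j}x_a .$$
By (3), $N_{aa}\le36\omega$. Let $N^\circ$ be $N$ with its diagonal replaced by zeros. Then $(\lambda-36\omega)\bar x\prec_wN^\circ\bar x$. By (c) there is a doubly substochastic $T'$ with
$$\rho(T'N^\circ)\ge\lambda-36\omega.\tag{4}$$

*Step 2: random orthogonal subspaces.* Independently for each $a$, choose a uniformly distributed orthonormal pair $(u_a,v_a)$ in the range of $R_a$. Put $K_{ab}=v_a^*\Phi(u_bu_b^*)v_a$. The span of the $u_a$ is orthogonal to the span of the $v_a$. So Lemmas 2.2 and 2.3 give, for every outcome,
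$$\rho(T'K)\le4\omega.\tag{5}$$

Let $v$ be uniform on the unit sphere of $\mathbb C^d$, with $d=2$ or $3$. The squared modulus of one coordinate has the Beta$(1,d-1)$ distribution, so its logarithm has mean $-1$ or $-3/2$. Diagonalizing a matrix $B\succeq0$ and using concavity of the logarithm, we obtain
$$\mathbb E\log(v^*Bv)\ge\log\operatorname{tr}B-\tfrac32 .$$
For $a\ne b$ the vectors $v_a$ and $u_b$ are independent. Applying the last inequality to each in turn gives
$$\mathbb E\log K_{ab}\ge\log N_{ab}-3\qquad(a\ne b).\tag{6}$$

*Step 3: comparison.* Expand $\operatorname{tr}(T'K)^m$ as a sum of nonnegative monomials. Keep only those that are positive when $K$ is replaced by $N^\circ$. Each contains $m$ off-diagonal entries of $K$. The function $(s_j)\mapsto\log\sum e^{s_j}$ is convex, so Jensen's inequality and (6) give
$$\mathbb E\log\operatorname{tr}(T'K)^m\ge\log\operatorname{tr}(T'N^\circ)^m-3m .$$
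By (5) and (b), the left side is at most $\log(r(4\omega)^m)$. Letting $m\to\infty$, we get $\rho(T'N^\circ)\le4e^3\omega$. With (4), this gives $\lambda\le(36+4e^3)\omega\le120\omega$. $\square$

**Corollary 2.1.** *If $L_1$ has the $P_2'$-property on $\mathcal H^n$, then $L_t$ has the $P$-property for $0\le t\le1/120$.*

**Proof.** Suppose that $X\ne0$ commutes with $L_t(X)$ and that $XL_t(X)\preceq0$. Take a common orthonormal eigenbasis $(e_a)$, and form $M$ with $f_a=e_a$. The eigenvalues $\xi_a$ of $X$ satisfy $\xi_a^2\le t\,\xi_a(M\xi)_a$. Hence $|\xi|\le tM|\xi|$, and $1\le t\rho(M)\le120t\omega$. This is impossible because $\omega<1$. $\square$

## 3. The $P_2$-property

Let $\Gamma$ be the matrix of order $n$ with entries $\Gamma_{ab}=1/\max\{a,b\}$. This is the discrete Calderón operator. The following lemma is an instance of the classical extrapolation argument associated with it [3].

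**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. If $h$ and $d$ are the decreasingly ordered singular values of $Z_1-Z_2$ and $\Pi(Z_1)-\Pi(Z_2)$, then $d\prec_wC_0\Gamma h$.*

**Proof.** Put $h_{n+1}=0$. By the spectral theorem,
$$Z_1-Z_2=\sum_b(h_b-h_{b+1})H_b,$$
where $H_b$ is Hermitian of rank $b$ and its nonzero eigenvalues are $\pm1$. Pass from $Z_2$ to $Z_1$ by adding these terms one at a time. Then $\Pi(Z_1)-\Pi(Z_2)=\sum_bD_b$, where $D_b$ is the change in $\Pi$ at the $b$th step.

Let $1/p+1/p'=1$. By Hölder's inequality and Theorem 1.3, the sum of the $a$ largest singular values of $D_b$ is at most
$$C\,pp'\,a^{1/p'}b^{1/p}(h_b-h_{b+1}).$$
Take $p=2+\log(b/a)$ if $a\le b$, and $p'=2+\log(a/b)$ otherwise. The bound is then at most
$$2eC\min\{a,b\}\,(2+|\log(a/b)|)\,(h_b-h_{b+1}).$$

On the other hand, for $a\le b$,
$$\sum_{j\le a,\ j'\le b}\Gamma_{jj'}\ge a+a\log\frac{b+1}{a+1}\ge\frac a7\Big(2+\log\frac ba\Big),$$
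and the case $a>b$ is symmetric. Summing over $b$ and using the triangle inequality for the Ky Fan norms, we obtain
$$\sum_{j\le a}d_j\le14eC\sum_{j\le a}(\Gamma h)_j .\qquad\square$$

The row sums of $\Gamma$ are at most $1+\log n$, so Theorem 2.4 would now give a bound involving $\log n$. Interpolation replaces $n$ by $\kappa=\min\{k,n\}$.

**Lemma 3.2.** *Let $M$ be as in Theorem 2.4, and let $T$ be doubly substochastic. Then*
$$\rho(T\Gamma M)\le480\,e\,(2+\log\kappa)\,\omega .$$

**Proof.** By (3), the entries of $M$ are at most $4\omega$, and $\|A_l\|^2\le4\omega$ for every $l$. The first fact gives $\|M\|\le4n\omega$. Moreover, $\|M\|$ is at most the norm of $\Phi$ as an operator for the Frobenius norm. So the second fact gives $\|M\|\le\sum_l\|A_l\|^2\le4k\omega$. Thus $\|M\|\le4\kappa\omega$.

Put $\theta=1/(2+\log\kappa)$ and $\varepsilon=\theta/(4(1-\theta))$. With $q_{ab}=\max\{a/b,b/a\}$, define the symmetric matrices
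$$\Gamma'_{ab}=\Gamma_{ab}\,q_{ab}^{-\varepsilon},\qquad\Gamma''_{ab}=\Gamma_{ab}\,q_{ab}^{1/4}.$$
Then $\Gamma_{ab}=(\Gamma'_{ab})^{1-\theta}(\Gamma''_{ab})^\theta$.

The row sums of $\Gamma'$ are at most $1+1/\varepsilon\le4/\theta$. So $(\theta/4)T\Gamma'$ is doubly substochastic, and Theorem 2.4 gives
$$\rho(T\Gamma'M)\le480\,\omega/\theta .$$
Next,
$$\sum_b\Gamma''_{ab}b^{-1/2}=a^{-3/4}\sum_{b\le a}b^{-3/4}+a^{-1/4}\sum_{b>a}b^{-5/4}\le8a^{-1/2}.$$
Hence $\|\Gamma''\|\le8$ by Schur's test. Since $\|T\|\le1$, we get $\rho(T\Gamma''M)\le32\kappa\omega$.

Expand $\operatorname{tr}(T\Gamma M)^m$ into monomials and apply Hölder's inequality. By (b), this yields
$$\rho(T\Gamma M)\le\rho(T\Gamma'M)^{1-\theta}\rho(T\Gamma''M)^\theta\le\frac{480\,\omega}{\theta}\,\kappa^\theta .$$
Finally, $\kappa^\theta\le e$. $\square$

We can now prove the main theorem.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Suppose that $L_1$ has the $P_2'$-property on $\mathcal H^n$, and let*
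$$0\le t\le\frac c{\log(1+\min\{k,n\})}.$$
*Then $L_t$ has the $P_2$-property and the GUS-property. Its solution map is Lipschitzian, with a constant depending only on $n$.*

**Proof.** We have $\omega<1$. Choose $c$ so small that the bound on $t$ implies, for every $\kappa\ge1$, both $t\le1$ and
$$480\,e\,C_0(2+\log\kappa)\,t\le\tfrac12 .$$
Solutions exist by Lemma 2.1 and Theorem 1.1.

Let $X_j$ solve $SDLCP(L_t,Q_j)$ for $j=1,2$. Put $Z_j=t\Phi(X_j)-Q_j$, so that $X_j=\Pi(Z_j)$. Let $(e_a)$ and $(f_a)$ be orthonormal eigenbases of $X_1-X_2$ and $Z_1-Z_2$. Order them so that the absolute values $d_a$ and $h_a$ of the eigenvalues decrease, and form the corresponding matrix $M$.

Take diagonal entries, in the basis $(f_a)$, in the identity
$$Z_1-Z_2=t\Phi(X_1-X_2)-(Q_1-Q_2).$$
With $\mathbf 1$ the vector of ones, this gives
$$h\le tMd+\|Q_1-Q_2\|\mathbf 1 .$$
By Lemma 3.1 and (c), $d=C_0T\Gamma h$ for some doubly substochastic $T$. Hence
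$$d\le Gd+C_0\|Q_1-Q_2\|\,T\Gamma\mathbf 1,\qquad G=C_0tT\Gamma M .$$
Lemma 3.2 gives $\rho(G)\le1/2$. So $(I-G)^{-1}$ is nonnegative, and
$$d\le C_0\|Q_1-Q_2\|\,(I-G)^{-1}T\Gamma\mathbf 1 .$$
By (3), the entries of $G$ are bounded in terms of $n$. Also $|\det(I-G)|\ge2^{-n}$. Cramer's rule now gives
$$\|X_1-X_2\|\le C(n)\|Q_1-Q_2\|.$$
This proves uniqueness and the Lipschitz property.

Each compression $\Phi_E$ has the same form as $\Phi$, with $k$ terms, dimension at most $n$, and $\omega(\Phi_E)\le\omega(\Phi)$. So uniqueness holds for every principal subtransformation of $L_t$. Lemma 1.2 gives the $P_2$-property. $\square$

**Corollary 3.1.** *Let the $A_l$ be real, and suppose that $L_1$ has the $P_2'$-property on $\mathcal H^n$. Then the conclusions of Corollary 2.1 and Theorem 3.3 also hold on $\mathcal S^n$.*

**Proof.** The $P$- and $P_2$-properties pass to the invariant subspace $\mathcal S^n$. For real $Q$, the unique Hermitian solution equals its complex conjugate, so it is real. $\square$

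**Remark 3.1.** The hypothesis of Corollary 3.1 holds if $\Phi(I)\prec I$ or $\Phi^*(I)\prec I$, since these inequalities pass to compressions. It also holds if the transformation with data $A_l\oplus A_l$ has the $P_2'$-property on $\mathcal S^{2n}$. To see this, represent complex matrices by real matrices of twice the order.

The order of the bound in Theorem 3.3 is optimal for every pair $k,n\ge2$.

**Theorem 3.4.** *For all $k,n\ge2$ there are real matrices $A_1,\dots,A_k$ of order $n$ such that $L_1$ has the $P_2'$-property on $\mathcal H^n$, while for some*
$$0<t\le\frac{48}{\log(1+\min\{k,n\})}$$
*the transformation $L_t$ has neither the GUS-property nor the $P_2$-property, on either $\mathcal S^n$ or $\mathcal H^n$.*

**Proof.** Let $m=\lfloor\kappa/2\rfloor$. Define a matrix $B$ of order $m$ by $B_{ab}=1/(4(a-b))$ for $a\ne b$ and $B_{aa}=0$. Hilbert's inequality [11] gives $\|B\|\le\pi/4$. Put
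$$H=\frac12\begin{pmatrix}I&B\\B^T&I\end{pmatrix},\qquad u=\frac{\mathbf 1}{\sqrt{2m}},\qquad\Phi(X)=(u^TXu)\,H .$$
Then $0\prec H\prec I$. Writing $H=\sum_{l\le2m}h_lh_l^T$, we see that $\Phi$ has the required form with $A_l=h_lu^T$. Since $\Phi(I)=H\prec I$, the transformation $L_1$ has the $P_2'$-property.

For $a>b$ we have $\Omega_{ab}-\Omega_{ba}\ge1/3$. So (2) gives
$$u^TJ(H)u\ge\frac14+\frac1{24m}\sum_{a>b}\frac1{a-b}=\frac14+\frac1{24}\sum_{j=2}^m\frac1j>\frac{\log(2m)}{24}.$$
For large $s$, therefore,
$$\delta:=u^T\big[\Pi(sZ_0+H)-\Pi(sZ_0)\big]u>\frac{\log(2m)}{24}\ge\frac{\log(1+\kappa)}{48}.$$
Condition (1) holds with $t=1/\delta$, $Z_1=sZ_0+H$ and $Z_2=sZ_0$. This gives two real solutions of one problem, and Lemma 1.2 excludes the $P_2$-property. To reach the given $k$ and $n$, pad all the data with zeros. $\square$

**Example 3.1.** Let $k=n$ and $\Phi(X)=X_{11}I$. Then $\omega=1$, whereas the maximum of $\langle X,\Phi(X)\rangle$ over $\|X\|_2=1$ is $(1+\sqrt k)/2$. So $L_t$ is monotone only for $t\le2/(1+\sqrt k)$. For large $k$, Theorem 3.3 reaches far beyond the monotone range.

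## 4. The Stein transformation $S_A$

For $k=1$ we have $L_1=S_A$, where $S_A(X)=X-AXA^*$. Here $\omega=w(A)^2$. Indeed, every compression of $A$ has spectral radius at most $w(A)$, and a one-dimensional compression attains this value. So $S_A$ has the $P_2'$-property on $\mathcal H^n$ exactly when $w(A)<1$.

The sufficient conditions in this case follow from monotonicity.

**Theorem 4.1.** (i) *If $w(A)<1/\sqrt2$, then $S_A$ has the $P_2$-property and the GUS-property on $\mathcal H^n$, and also on $\mathcal S^n$ when $A$ is real.*

(ii) *If $A$ is real and $S_A$ has the $P_2'$-property on $\mathcal S^n$, then $X\mapsto X-tAXA^T$ has the $P_2$-property on $\mathcal S^n$ for $0\le t\le1/3$.*

**Proof.** Write $A=B+N$, with $B$ Hermitian and $N$ skew-Hermitian. The cross terms cancel, so
$$\langle X,AXA^*\rangle=\operatorname{tr}(XBXB)+\operatorname{tr}(XNXN^*)\le(\|B\|^2+\|N\|^2)\|X\|_2^2 .$$
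In case (i), both $\|B\|$ and $\|N\|$ are at most $w(A)$, so $\|B\|^2+\|N\|^2<1$.

In case (ii), the first assertion of Lemma 2.1 holds over the reals, with the same proof. So every real compression of $A$ has spectral radius less than one. Compressions to lines give $\|B\|<1$. If $N\ne0$, choose a real plane, invariant under $N$, on which $N$ attains its norm. The compression of $A$ to this plane has determinant $\det B'+\|N\|^2$, where $B'$ is the compression of $B$. This determinant is less than one, so $\|N\|^2<2$. Thus $\|B\|^2+\|N\|^2<3$.

In both cases the transformation is strongly monotone, and so are its principal subtransformations. The conclusions follow from Lemma 1.2 and Theorem 1.1. $\square$

Among conditions of the form $w(A)<\text{constant}$, valid in all dimensions, (i) cannot be improved by any method.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a real matrix $A$, with $A^2=0$ and $w(A)<1/\sqrt2+\varepsilon$, such that $S_A$ has neither the GUS-property nor the $P_2$-property, on symmetric or on Hermitian matrices.*

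**Proof.** *Step 1.* Let $m\ge2q$. For an integer $x$, let $f_x\in\mathbb C^m$ have entries $m^{-1/2}e^{2\pi\mathrm iax/m}$, $a=1,\dots,m$. Put
$$E_0=\operatorname{span}\{f_x:1\le x\le q\},\qquad F_0=\operatorname{span}\{f_y:1-q\le y\le0\}.$$
The subspaces $E_1=E_0\oplus E_0$ and $F_1=F_0\oplus F_0$ of $\mathbb C^{2m}$ are orthogonal. Let $\sigma$ be the norm, with respect to the Frobenius norms, of the map
$$\mathcal H(E_1)\to\mathcal H(F_1),\qquad H\mapsto P_{F_1}J(H)P_{F_1}.$$
We claim that, for any $\eta>0$, we have $\sigma>1/2-\eta$ for suitable $q$ and $m$.

The entry $\Omega_{ab}$ differs from the indicator of $a>b$ by at most $2^{-|a-b|}$. For fixed $x>y$, it follows that, as $m\to\infty$,
$$f_y^*(\Omega\circ f_xf_x^*)f_y=\frac1{m^2}\sum_{a,b}\Omega_{ab}\,e^{2\pi\mathrm i(x-y)(a-b)/m}\longrightarrow\int_0^1(1-v)e^{2\pi\mathrm i(x-y)v}dv=\frac{\mathrm i}{2\pi(x-y)}.$$
Let $(\alpha_x)$ and $(\beta_y)$ be real unit vectors, indexed by the two ranges above. Put $H_0=\sum\alpha_xf_xf_x^*$ and $K_0=\sum\beta_yf_yf_y^*$, and consider
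$$\frac1{\sqrt2}\begin{pmatrix}0&H_0\\H_0&0\end{pmatrix}\in\mathcal H(E_1),\qquad\frac1{\sqrt2}\begin{pmatrix}0&\mathrm iK_0\\-\mathrm iK_0&0\end{pmatrix}\in\mathcal H(F_1).$$
Both have Frobenius norm one. Pairing the image of the first under $J$ with the second, we obtain
$$\liminf_{m\to\infty}\sigma\ge\frac1{2\pi}\sum_{x,y}\frac{\alpha_x\beta_y}{x-y}.$$
The matrix $(1/(x-y))$ is the Hilbert matrix of order $q$, whose norm tends to $\pi$ [11]. This proves the claim.

*Step 2.* Since $J$ is self-adjoint, there are nonzero $H\in\mathcal H(E_1)$ and $K\in\mathcal H(F_1)$ with
$$P_{F_1}J(H)P_{F_1}=\sigma K,\qquad P_{E_1}J(K)P_{E_1}=\sigma H .$$
On $\mathbb C^{4m}$ put
$$\tilde Z=Z_0\oplus Z_0,\qquad\tilde H=H\oplus K,\qquad\tilde K=K\oplus H .$$
The ranges $E$ of $\tilde H$ and $F$ of $\tilde K$ are orthogonal. The unitary $U$ that exchanges the two summands maps $F$ onto $E$, and $U\tilde KU^*=\tilde H$.

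Let $D_s=\Pi(s\tilde Z+\tilde H)-\Pi(s\tilde Z)$, and let $D_s'$ be its compression to $F$. By (2), $D_s'\to\sigma\tilde K$ as $s\to\infty$, and $\tilde K$ is invertible on $F$. So, for large $s$, the principal square root $G_s=(\tilde KD_s'^{-1})^{1/2}$ is defined on $F$. It satisfies
$$G_sD_s'G_s^*=\tilde K,\qquad G_s\to\sigma^{-1/2}I .$$
Put $A=UG_sP_F$. Then $AD_sA^*=\tilde H$. This is condition (1) with $t=1$, so some problem for $S_A$ has two solutions.

*Step 3.* The matrix $A$ maps $F$ into $E$ and vanishes on $F^\perp$. Hence $A^2=0$, and for every unit vector $v$,
$$|v^*Av|\le\|A\|\,\|P_Ev\|\,\|P_Fv\|\le\|A\|/2 .$$
As $s\to\infty$, the right side tends to $1/(2\sqrt\sigma)$. By Step 1 this limit can be made smaller than $1/\sqrt2+\varepsilon$.

Finally, replace every complex matrix by its real representation of twice the order. This preserves the two solutions, the norm of $A$, and the orthogonality used to bound $w(A)$. Lemma 1.2 excludes the $P_2$-property. $\square$

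**Remark 4.1.** Given $t>1/2$, choose $A$ in Theorem 4.2 with $w(A)^2<t$, and put $A_1=A/\sqrt t$. Then $L_1$ has the $P_2'$-property, and $L_t=S_A$ does not have the $P_2$-property. So on Hermitian matrices the best dimension-free constant for $k=1$ is exactly $t=1/2$. If the $P_2'$-property is assumed only on $\mathcal S^n$, the best constant lies between $1/3$ and $1/2$.

## 5. Concluding remarks

For generalized Stein transformations on Hermitian matrices, the $P_2'$-property gives the $P$-property up to an absolute factor. It gives the $P_2$-property up to a factor whose exact order is $\log(1+\min\{k,n\})$. For a single Stein transformation the exact dimension-free factor is $2$.

Two extensions are not proved here. The first is Theorem 3.3 for real data with the $P_2'$-property assumed only on $\mathcal S^n$. We obtain this for $k=1$ in Theorem 4.1(ii), but our general argument needs complex subspaces in Lemmas 2.1 and 2.2. The second is a corresponding result for $Z$-transformations that are not of the form $X-\Phi(X)$ with $\Phi$ completely positive. We also do not decide whether the factor $1/120$ in Corollary 2.1 can be replaced by $1$.
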